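\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\red}{\mathsf{{+}{\forall}red}}
\newcommand{\Fred}{\mathsf{Frege}\red}
\newcommand{\ACFred}{\mathsf{AC}^0[p]\mbox{-}\Fred}
\newcommand{\cls}[1]{\mathsf{#1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathbb{E}}

\title{Logspace at the Threshold:\\ Hard Random QBFs for $\ACFred$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyersdorff, Blinkhorn and Hinde gave the first randomly generated quantified Boolean formulas (QBFs) whose hardness is \emph{genuine}, meaning that it persists when propositional inferences are free. Their formulas have a prescribed global structure and very simple winning strategies, and they are easy for $\Fred$. We show that uniformly random QBFs can force complex strategies. We work in the Chen--Interian model with prefix $\exists X\forall U\exists Y$ and clauses of width four, where $|Y|=n$, $|X|$ is a small power of $n$, $|U|$ is slightly below $\log_2 n$, and the number of clauses lies in a suitable window of width $o(n)$ at the phase transition. With high probability the formula is false and \emph{every winning strategy is hard for logspace}: for a constant $\delta>0$, every function with a branching program of size $n^{\delta}$ is a disjunction of $n$ non-uniform projection queries to the strategy.

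In this regime we obtain genuine lower bounds $2^{n^{\Omega(1)}}$ for $\ACFred$, for every prime $p$ and every fixed depth. Under the worst-case assumption $\cls{L}\not\subseteq\cls{NC}^1/\mathrm{poly}$, the same formulas have no polynomial-size refutations in full $\Fred$. Finally, we show that genuine hardness in this model is confined to the phase transition.
\end{abstract}

\section{Introduction}

\subsection{Random formulas and strong proof systems}

A lower bound for a handcrafted formula shows that a proof system can fail. A lower bound for random formulas, such as that of Chv\'atal and Szemer\'edi for resolution \cite{CS88}, shows that failure is typical. For QBFs the standard distribution is due to Chen and Interian \cite{CI05}: fix the number of literals that a clause takes from each quantifier block, and draw the clauses uniformly. Experiments on random QBFs show a phase transition from truth to falsity, with the hardest instances near the transition \cite{GW99,CI05}.

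\subsubsection*{Genuine hardness}
A propositional system $\cls{P}$ becomes a QBF system $\cls{P}\red$ on adding the rule of universal reduction \cite{BBCP20}. Such a system inherits the propositional lower bounds for $\cls{P}$, and these say nothing about quantification. A lower bound is therefore called \emph{genuine} if it survives when every sound propositional inference is allowed as a single step \cite{Che17,BHP20,BBH19}.

Beyersdorff, Blinkhorn and Hinde \cite{BBH19} proved the first such bounds for randomly generated QBFs. Their Size-Cost-Capacity Theorem bounds proof size in terms of \emph{cost}, the number of responses that a winning strategy must use. It applies to the QBF versions of resolution, Cutting Planes and Polynomial Calculus.

\subsubsection*{Two obstacles}
That work leaves two things open. First, its formulas are not uniformly random. Each is a disjunction of $n$ independent random components, and the large cost comes from this product structure. Second, their winning strategies have small constant-depth circuits, and the formulas have short $\Fred$ refutations.

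For Frege systems, genuine hardness is governed by the circuit complexity of strategies \cite{BBCP20}. The known examples are built by encoding a hard function in the formula. So the question is whether a formula in which \emph{nothing has been encoded} can force the universal player to compute something hard. A direct counting argument does not answer it, since the circuit may depend on the formula and may be far larger than the formula's description.

\subsection{Our contributions}

We answer this question positively for Chen--Interian formulas $\exists X\forall U\exists Y\cdot\phi$ in which each clause has one literal from $X$, one from $U$ and two from $Y$. The results hold for a range of parameters (Definition~\ref{def:model}), of which one instance is
\[
|X|=\lceil n^{1/7}\rceil,\qquad |U|=\lfloor 0.9\log_2 n\rfloor,\qquad |Y|=n,\qquad \lfloor 4n-n^{7/8}\rfloor\text{ clauses}.
\]
Instead of prescribing the number of clauses, one may add random clauses one at a time and stop at the first false formula. The lower bounds hold for that formula too.

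\subsubsection{Winning strategies are hard for logspace}
Our main result is the \emph{Embedding Theorem} (Theorem~\ref{thm:main}). There is a constant $\delta>0$ such that, with high probability, the formula is false and has the following property. For every winning strategy $S$ and every function $f$ with a branching program of size $n^\delta$,
\[
f(v)=\bigvee_{j=1}^{n}\big[S(x_j(v))=u_j\big]
\]
for some projections $x_j$ and fixed responses $u_j$. This is a non-uniform reduction from worst-case logspace computation to playing the evaluation game on a single random formula.

\subsubsection{The technique}
Once $X$ and $U$ have been assigned values $x$ and $u$, what remains is a random 2-CNF of density just below $1$. For a typical $x$, only a small fraction of the responses $u$ win, and each wins because of a chain of implications of length $n^{\Omega(1)}$.

If $u$ is fixed and $x$ may vary, the available clauses have density almost $2$. They contain many copies of a network that reroutes such a chain, with switches operated by variables of $X$. We arrange that the chain is completed exactly when a given computation accepts. If the computation rejects, then $u$ loses, and the strategy cannot play it. If it accepts, the strategy might still prefer some other winning response. The key step shows that the strategy cannot do this systematically. For a typical $x$, \emph{every} chain on which it might rely lies in at least a constant fraction of the expected number of networks, counted with suitable weights. Double counting then shows that the strategy plays $u$ for an inverse-polynomial fraction of all networks.

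\subsubsection{Applications of the technique}
All three applications concern the block sizes of Definition~\ref{def:model}.

\subsubsection*{A. Unconditional lower bounds}
For every prime $p$ and fixed depth $d$, with high probability the formulas need depth-$d$ $\ACFred$ refutations of size $2^{\Omega(n^{\delta/(2d+4)})}$, even when propositional inferences are free (Theorem~\ref{thm:acp}). This covers the QBF versions of resolution, resolution over parities, Polynomial Calculus over $\mathbb{F}_p$ and bounded-depth Frege.

\subsubsection*{B. Frege lower bounds from a worst-case assumption}
The formulas have no polynomial-size $\Fred$ refutations unless $\cls{L}\subseteq\cls{NC}^1/\mathrm{poly}$. The corresponding statements hold for $\cls{TC}^0$ and $\cls{ACC}^0$. The assumption is close to necessary, since a genuine lower bound here implies $\cls{NL}\not\subseteq\cls{NC}^1/\mathrm{poly}$ (Theorem~\ref{thm:frege}).

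\subsubsection*{C. An easy--hard--easy pattern}
Outside a window of $4n\pm n^{1-\Omega(1)}$ clauses, with high probability the formulas are either true or have a constant winning strategy (Proposition~\ref{prop:easy}). Genuine hardness in this model therefore occurs at the phase transition and only there.

\subsection{Relation to previous work}

The closest work is \cite{BBH19}, whose random formulas were later shown to be hard for QCDCL solving as well \cite{BB21}. Our formulas have cost at most $n$, so Size-Cost-Capacity gives no superpolynomial bound for them. Conversely, we obtain no unconditional bound for Cutting Planes, which that technique does cover. Passing from circuit lower bounds to $\ACFred$ lower bounds by strategy extraction is the method of Beyersdorff, Bonacina, Chew and Pich \cite{BBCP20}, who apply it to handcrafted formulas. We know of no published genuine superpolynomial bound for random QBFs in bounded-depth $\Fred$, even without modular gates.

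In propositional logic, recent preprints give $\cls{AC}^0[p]$-Frege lower bounds for Tseitin formulas \cite{Xia26}, and depth-two bounds for random CNFs of logarithmic width \cite{Con26}. Bounds for CNFs disappear when propositional inferences are free, and we do not use them.

Our model adds an outer existential block to the $(1,2)$-QCNFs whose threshold was located by Creignou, Daud\'e, Egly and Rossignol \cite{CDER15}. They identified the logarithmic universal block as the critical scale. Our proof of falsity follows their use of Janson's inequality on the snakes of Chv\'atal and Reed \cite{CR92}.

Gamarnik, Mossel and Zadik \cite{GMZ23} show that $\cls{AC}^0$ cannot decide random 2-SAT near its threshold. There the random formula is the input of the circuit, whereas here it is fixed before the circuit is chosen. In that respect our result resembles the universal factor graphs of Feige and Jozeph \cite{FJ12}, which are specially constructed. Moitra, Mossel and Sandon \cite{MMS20} use permutation products to prove average-case $\cls{NC}^1$-hardness for a broadcast process on trees.

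\subsection{Organisation of the paper}
Section~\ref{sec:prelim} gives the background. Section~\ref{sec:frame} defines the random formulas and proves two counting lemmas, and Section~\ref{sec:false} shows that the formulas are false. The Embedding Theorem is proved in Section~\ref{sec:embed} and applied to proof size in Section~\ref{sec:lower}. Section~\ref{sec:easy} treats formulas away from the threshold, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{QBFs and strategies}
All our QBFs have the form $\Phi=\exists X\forall U\exists Y\cdot\phi$, where $\phi$ is a CNF, viewed as a set of clauses. We write $\var(a)$ for the variable of a literal $a$, and $\phi[x,u]$ for the restriction of $\phi$ by $x\in\{0,1\}^X$ and $u\in\{0,1\}^U$. A \emph{winning strategy} is a function $S:\{0,1\}^X\to\{0,1\}^U$ such that $\phi[x,S(x)]$ is unsatisfiable for every $x$. The formula is false if and only if it has a winning strategy. A winning strategy remains winning when clauses are added.

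\subsection{Semantic refutations}
\begin{defi}[semantic refutation, after \cite{BBH19}]
A \emph{semantic refutation} of $\Phi$ is a sequence $\pi$ of Boolean circuits over $X\cup U\cup Y$, called \emph{lines}, that ends in the constant $0$. Each line is
\begin{itemize}
\item a clause of $\phi$, or
\item a logical consequence of the preceding lines, or
\item equivalent to the result of substituting constants, or formulas over $X\cup U$, for universal variables in a preceding line that has no variable from $Y$ (\emph{universal reduction}).
\end{itemize}
The size $|\pi|$ is the total size of the lines.
\end{defi}

A $\Fred$ refutation is a semantic refutation whose lines are formulas. A depth-$d$ $\ACFred$ refutation is one whose lines have depth $d$ over unbounded fan-in $\wedge$, $\vee$ and $\mathrm{MOD}_p$ gates, where negations do not count towards depth. Lower bounds for semantic refutations are genuine in the sense of \cite{BBH19}.

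\subsection{Circuits and branching programs}
A \emph{projection} is a map between Boolean cubes in which each output bit is a constant, an input bit or a negated input bit. Branching programs are deterministic and acyclic, with one accepting and one rejecting sink, and their size is the number of nodes. Every language in $\cls{L}$ has branching programs of polynomial size. From now on all circuit classes are non-uniform.

\begin{thm}[Razborov \cite{Raz87}, Smolensky \cite{Smo87}]\label{thm:rs}
Fix distinct primes $p,p'$ and a depth $d$. Circuits of depth $d$ over $\neg,\wedge,\vee,\mathrm{MOD}_p$ that compute $\mathrm{MOD}_{p'}$ on $t$ bits have size $2^{\Omega(t^{1/(2d)})}$.
\end{thm}

\subsection{Janson's inequality}
`With high probability' means with probability $1-o(1)$ as $n\to\infty$. We always assume that $n$ is large.

\begin{thm}[Janson \cite{Jan90}]\label{thm:janson}
Let $\phi$ contain each element of a finite set independently with probability $\theta$. Let $(B_i)$ be a finite family of non-empty subsets with weights $\omega_i>0$, and put
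\[
Z=\sum_i\omega_i\,[B_i\subseteq\phi],\qquad
\Delta=\sum_{(i,j):\,B_i\cap B_j\neq\emptyset}\omega_i\omega_j\,\theta^{|B_i\cup B_j|},
\]
where the pairs with $i=j$ are included. Then $\Pr[Z<\E Z/2]\le\exp\big(-(\E Z)^2/(8\Delta)\big)$.
\end{thm}

The inequality is usually stated with unit weights. The sets need not be distinct, so integer weights follow by repetition, and arbitrary weights by scaling and taking limits.

\section{Our framework}\label{sec:frame}

\subsection{The random formulas}

\begin{defi}[random formulas]\label{def:model}
Fix constants $\mu,\beta,\alpha$ with
\[
0<\mu<\beta\le\tfrac17,\qquad \tfrac{\beta+\mu}{2}<\alpha<\beta .
\]
Let $|X|=k:=\lceil n^\beta\rceil$, $|U|=N:=\lfloor(1-\mu)\log_2n\rfloor$ and $|Y|=n$. A clause is \emph{admissible} if it consists of one $X$-literal, one $U$-literal and two $Y$-literals on distinct variables. List the admissible clauses in uniformly random order, and let $\Phi(n,m)$ be the QBF with prefix $\exists X\forall U\exists Y$ whose matrix consists of the first $m$ of them. Put
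\[
m^*:=\lfloor4n-n^{1-\alpha}\rfloor,\qquad \delta:=\min\{\mu,\beta-\alpha\}/100 .
\]
\end{defi}

The example in the introduction has $\mu=1/10$, $\beta=1/7$ and $\alpha=1/8$.

We calculate in a binomial version of the model. For $\rho=1+o(1)$, let $\Psi(\rho)=\exists X\forall U\exists Y\cdot\phi$, where $\phi$ contains each admissible clause independently with probability
\[
\theta:=\frac{\rho}{2nkN}.
\]
There are $8kNn(n-1)$ admissible clauses, so $|\phi|$ has mean $4\rho(n-1)$ and variance $O(n)$. To couple the models, give each clause an independent uniform number in $[0,1]$, order the clauses by these numbers, and let $\phi$ consist of those below $\theta$. Chebyshev's inequality gives the following.

\begin{prop}\label{prop:couple}
If $(4\rho n-m)/\sqrt n\to\infty$, then with high probability every clause of $\Phi(n,m)$ belongs to $\Psi(\rho)$. If $(m-4\rho n)/\sqrt n\to\infty$, the reverse inclusion holds with high probability.
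\end{prop}

\subsection{Paths and bicycles}

A \emph{label} is a pair consisting of an $X$-literal and a $U$-literal. It is \emph{$u$-active} if $u$ falsifies its $U$-literal, and \emph{$(x,u)$-active} if in addition $x$ falsifies its $X$-literal. The \emph{degree} of a set $\Lambda$ of labels is $\gamma=2n|\Lambda|\theta$. Thus the $(x,u)$-active labels have degree $\rho$, and the $u$-active labels have degree $2\rho$.

An \emph{arc} $a\to a'$ is an ordered pair of $Y$-literals on distinct variables, together with a label. It stands for the clause consisting of $\neg a$, $a'$ and the two literals of the label. A \emph{path} of length $h\ge1$ is a sequence of arcs $a_0\to\dots\to a_h$ with distinct clauses, in which the variables of $a_0,\dots,a_h$ are distinct, except that $\var(a_0)=\var(a_h)$ is allowed.

In set notation we identify a collection of arcs with its set of clauses. The collection is \emph{present} if all these clauses lie in $\phi$, and \emph{active} if all their labels are. For fixed literals $a,a'$, the paths $Q$ of length $h$ from $a$ to $a'$ with labels in $\Lambda$ satisfy
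\begin{equation}\label{eq:path}
\sum_Q\theta^{h}\le(2n)^{h-1}(|\Lambda|\theta)^h=\frac{\gamma^h}{2n}.
\end{equation}

A \emph{bicycle} of size $h\ge2$ is a sequence of arcs $a_0\to a_1\to\dots\to a_{h+1}$ with distinct clauses, such that $a_1,\dots,a_h$ have distinct variables, and $\var(a_0)$ and $\var(a_{h+1})$ are among these variables.

\begin{prop}[Chv\'atal and Reed \cite{CR92}; see also \cite{CDER15}]\label{prop:bicycle}
If the $Y$-parts of a set of admissible clauses are unsatisfiable, then the set contains a bicycle.
\end{prop}

The expected number of present bicycles of size $h$ with labels in $\Lambda$ is at most
\begin{equation}\label{eq:bicycle}
(2n)^h(2h)^2(|\Lambda|\theta)^{h+1}=\frac{2h^2\gamma^{h+1}}{n}.
\end{equation}

\subsection{Two counting lemmas}

To apply Janson's inequality we must bound the overlap of a path with a given structure. Call a set $B$ of admissible clauses \emph{thin} if each $Y$-variable occurs in at most two of them, except possibly for one variable that occurs in at most four. At most six paths of a given length lie inside $B$ and start at a given literal. Indeed, if the path starts at the exceptional variable, there are at most four choices for the first arc and no later choices. Otherwise there are at most two choices for the first arc and three at the exceptional variable. The same bound holds for paths ending at a given literal.

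\begin{lem}\label{lem:overlap}
Let $B$ be thin, let $\Lambda$ have degree $\gamma$, and let $h\ge1$. Put $G=\sum_{j=1}^h\gamma^{-j}$ and $\eta=12|B|hG/n$, and suppose that $\eta\le1/2$. Let $Q$ range over the paths of length $h$ from $a$ to $a'$, with labels in $\Lambda$, that share a clause with $B$ but are not contained in $B$. Then
\[
\sum_Q\theta^{|Q\setminus B|}\le\frac{\gamma^h}{2n}\cdot
\begin{cases}
2\eta&\text{if neither $\var(a)$ nor $\var(a')$ occurs in $B$,}\\
2(1+6G)^2&\text{otherwise.}
\end{cases}
\]
\end{lem}

\begin{proof}
Divide $Q$ into maximal \emph{runs} of arcs in $B$ and maximal \emph{gaps} of arcs outside $B$. Suppose that $r$ of the runs contain neither the first nor the last arc of $Q$. Then there are $r+1$ gaps. Once the runs and their positions are fixed, the ends of every gap are known. By \eqref{eq:path}, the sum over all ways to fill the gaps is at most
\[
\frac{\gamma^h}{2n}\,(2n)^{-r}\prod_{\text{runs }P}\gamma^{-|P|}.
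\]
An interior run of length $j$ has at most $h$ positions, $4|B|$ first literals and six continuations. Summing over $j$, each interior run contributes a factor of at most $24|B|hG/(2n)=\eta$. The optional run at the start contributes at most $1+6G$, and it can exist only if $\var(a)$ occurs in $B$. The same holds at the other end. The total factor is therefore at most $\sum_{r\ge1}\eta^r$ in the first case, and at most $(1+6G)^2\sum_{r\ge0}\eta^r$ in the second.
\end{proof}

The next lemma passes from single paths to tuples. The weight of a tuple is the product of the weights of its paths.

\begin{lem}\label{lem:tuples}
Let $\mathcal Q_1,\dots,\mathcal Q_R$ be families of paths with positive weights $\omega$. Let $\mathcal T\subseteq\mathcal Q_1\times\dots\times\mathcal Q_R$ consist of tuples of pairwise clause-disjoint paths. Suppose that $A>0$ and $0<\kappa\le1/R$ satisfy, for all $i$ and all $B\in\mathcal T$,
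\[
\sum_{Q\in\mathcal Q_i}\omega(Q)\theta^{|Q|}\le A,\qquad
\sum_{B'\in\mathcal T}\omega(B')\theta^{|B'|}\ge\frac{A^R}2,\qquad
\sum_{Q\in\mathcal Q_i,\ Q\cap B\ne\emptyset}\omega(Q)\theta^{|Q\setminus B|}\le\kappa A .
\]
Then the present tuples in $\mathcal T$ have total weight at least $A^R/4$, except with probability at most $\exp(-1/(32\kappa R))$.
\end{lem}

\begin{proof}
Let $Z$ be this total weight. Fix $B\in\mathcal T$, and classify the tuples $B'$ that meet $B$ by the set of coordinates in which they do so. This gives
\[
\sum_{B'\cap B\ne\emptyset}\omega(B')\theta^{|B'\setminus B|}\le A^R\big((1+\kappa)^R-1\big)\le2\kappa RA^R\le4\kappa R\,\E Z .
\]
Hence $\Delta\le4\kappa R(\E Z)^2$, and Theorem~\ref{thm:janson} applies.
\end{proof}

\section{Falsity below the critical density}\label{sec:false}

In this section and the next we put $\rho=1-\varepsilon$, where $\varepsilon$ is a positive constant multiple of $n^{-\alpha}$. Each individual 2-CNF $\phi[x,u]$ is then satisfiable with high probability. However, the universal player has enough responses to find an exception for every $x$.

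\begin{lem}\label{lem:false}
With high probability $\Psi(1-\varepsilon)$ is false.
\end{lem}

\begin{proof}
Fix $x$ and let $H=\lfloor1/\varepsilon\rfloor$. A \emph{snake for $u$} is a pair of $(x,u)$-active paths, one from a literal $a$ to $\neg a$ and one from $\neg a$ to $a$, with the following properties: both have length in $[H,2H)$, they share no $Y$-variable except $\var(a)$, and each mentions every variable of $U$. If a snake for $u$ is present, then $\phi[x,u]$ is unsatisfiable. Let $Z$ count the present snakes for all $u$ together.

Fix $u$ and the lengths $h_1,h_2$. Since $H^2=o(n)$ and $N(1-1/N)^H=o(1)$, there are $(1-o(1))(2n)^{h_1+h_2-1}(kN)^{h_1+h_2}$ snakes. Also $\rho^{h_1+h_2}=\Theta(1)$. Therefore
\[
\E Z=\Theta(2^NH^2/n)=\Theta(n^{2\alpha-\mu}).
\]

Fix a snake $B$ for $u$. It is thin. We claim that $\sum_{B'}\theta^{|B'\setminus B|}=O(1)$, where $B'$ ranges over the snakes, for any response $u'$, that share a clause with $B$. Lemma~\ref{lem:overlap} applies with $\gamma=\rho$, $G=O(H)$ and $\eta=O(H^3/n)$.

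\emph{Case 1: neither path of $B'$ lies inside $B$.} Fix $u'$, the two lengths and the first literal $a'$ of $B'$. By \eqref{eq:path} and Lemma~\ref{lem:overlap}, the contribution is $O(H^3/n^3)$ if $\var(a')$ does not occur in $B$. It is $O(H^4/n^2)$ for each of the $O(H)$ other choices of $a'$. Summing over $a'$, the lengths and $u'$ gives $O(2^NH^7/n^2)$, which is $o(1)$ because $\alpha<1/7$.

\emph{Case 2: a path $Q$ of $B'$ lies inside $B$.} As a graph on $Y$-variables, $B$ has exactly two cycles. So $Q$ has the same clauses as one of the two paths of $B$. These clauses mention all of $U$, whence $u'=u$. They also determine the ends of $Q$, since the end variable is the only $Y$-variable occurring twice with the same sign. Thus there are $O(1)$ choices for $Q$. The other path of $B'$ contributes $O(1)$ if it also lies inside $B$, and $O(H^3/n)$ otherwise.

This proves the claim, so $\Delta=O(\E Z)$. By Theorem~\ref{thm:janson}, $\Pr[Z=0]\le\exp(-\Omega(n^{2\alpha-\mu}))$. Since $2\alpha-\mu>\beta$, a union bound over the $2^k$ assignments $x$ completes the proof.
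\end{proof}

\section{The Embedding Theorem}\label{sec:embed}

We first define a network that simulates branching programs (Subsection~\ref{sub:net}), and its copies inside a formula, which we call seeds (Subsection~\ref{sub:seed}). We then show that few seeds err on rejected inputs (Subsection~\ref{sub:sound}), and that for most $x$ every winning response is explained by many seeds (Subsection~\ref{sub:complete}). The theorem follows in Subsection~\ref{sub:main}.

We use the parameters
\[
K=\lceil\varepsilon^{-1}\ln^2n\rceil,\quad q=2\lceil n^\delta\rceil,\quad T=q^4,\quad w=T^3,\quad \ell=(4T+2)w,\quad g=q\ell+6Tw .
\]
Here $K$ will bound the size of a bicycle, and $g$ the number of arcs in a copy of the network. Since $g=O(n^{17\delta})$ and $\mu<\alpha<1/7$, we have
\begin{equation}\label{eq:par}
g=o(n^{\mu/4}),\qquad g=o(1/\varepsilon),\qquad gK=o(k),\qquad K^7=o(n),\qquad qg^3T^2=o(n).
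\end{equation}

\subsection{The switching network}\label{sub:net}

\begin{defi}[network]
The network has \emph{wires} $1,\dots,q$ and \emph{switches} $1,\dots,T$. Each switch is attached to a pair of wires, and the switches run cyclically through all pairs. A wire is a directed path. It begins at a \emph{source}, passes through an \emph{entry} and then an \emph{exit} for each switch attached to it, in increasing order, and ends at a \emph{sink}. An edge of a wire from an entry to an exit is \emph{straight}. Each switch also has two \emph{crossing} edges, from its entry on each wire to its exit on the other.

For $z\in\{0,1\}^T$, the \emph{spares} at switch $t$ are its crossing edges if $z_t=0$, and its straight edges if $z_t=1$. All other edges are \emph{selected}. The selected edges form $q$ disjoint source-to-sink paths, the \emph{routes}, which cover all vertices. Route $j$ starts at the source of wire $j$. Put $F(z)=1$ if route $1$ ends at the sink of wire $1$, and $F(z)=0$ otherwise.
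\end{defi}

There are $2T$ spares, and each entry or exit is an end of exactly one of them. The next lemma is a form of the $\cls{L}$-hardness of permutation products \cite{CM87}. We include a proof, which uses the standard device of undoing a computation \cite{Ben73}.

\begin{lem}\label{lem:bp}
If $f$ has a branching program of size $s\le q/2$, then $f(v)=F(z(v))$ for some projection $z(\cdot)$.
\end{lem}

\begin{proof}
Use $s$ wires for the nodes of the program and $s$ further wires $c_1,\dots,c_s$. Let $\mathrm{acc}$ be the accepting sink. The edges of the program that are consistent with an input $v$ form two trees, one containing each sink. Go through all edges in a fixed order, transposing the ends of each edge that is consistent with $v$. Each such transposition merges two cycles, so the cycles of the resulting permutation $\sigma_v$ are the node sets of the two trees.

Let $\zeta_v$ be the permutation obtained by applying, in this order,
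\[
\sigma_v,\ (\mathrm{acc}\ c_1),\ \sigma_v,\ (\mathrm{acc}\ c_2),\ \dots,\ \sigma_v,\ (\mathrm{acc}\ c_s).
\]
It sends the start node to some $c_j$ if $f(v)=1$, and to a node of the program otherwise. Now apply $\zeta_v$, then a cyclic shift of the $s\ge2$ nodes, and then $\zeta_v^{-1}$. The result fixes the start node exactly when $f(v)=1$.

This is a sequence of at most $2s(2s+1)+s\le2q^2$ transpositions, each either unconditional or controlled by a literal of $v$. The switches run through all pairs at least $2q^2$ times. We can therefore realise one transposition in each pass, and set the other switches to $0$. Take wire $1$ to be the start node.
\end{proof}

In a formula, each edge of the network will become a long path. The lengths must be flexible, since a prescribed literal need not have any further arc leaving it. A \emph{timing} $\tau$ gives time $0$ to every source and time $\ell$ to every sink. It gives each entry of switch $t$ an integer time in the window $[(4t-2)w,(4t-1)w)$, and each exit an integer time in the window $[4tw,(4t+1)w)$. There are $w^{4T}$ timings.

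The \emph{length} of an edge is the difference between the times of its ends. Straight and crossing edges have length between $w$ and $3w$, and each route has length $\ell$. The total length $\lambda(\tau)\le6Tw$ of the spares is the sum of the exit times minus the sum of the entry times. In particular, it does not depend on $z$.

\subsection{Seeds}\label{sub:seed}

A seed is a bicycle in which a stretch of length $\ell$ has been replaced by a copy of the network.

\begin{defi}[seed]
A \emph{seed} $r$ consists of assignments $x$ and $u$, a timing $\tau$, a board and a frame.
\begin{itemize}
\item The \emph{board} assigns a $Y$-literal to each vertex of the network. To each edge it assigns a $u$-active path, of the length given by $\tau$, between the literals of its ends. The $Y$-variables at the vertices and in the interiors of the paths are all distinct. The $X$-variables of the arcs are all distinct.
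\item The \emph{frame} consists of integers $i\ge1$ and $h$ with $i+\ell\le h\le K$, and two sequences
\[
a_0\to\dots\to a_i,\qquad a_{i+\ell}\to\dots\to a_{h+1}
\]
of $(x,u)$-active arcs with distinct clauses. Here $a_i$ and $a_{i+\ell}$ are the literals of the source and the sink of wire $1$. The literals $a_1,\dots,a_{i-1},a_{i+\ell+1},\dots,a_h$ have distinct variables that are not on the board, and $\var(a_0)$ and $\var(a_{h+1})$ are among these variables. No $X$-variable of the frame occurs on the board.
\end{itemize}
The \emph{weight} of $r$ is $(2\rho)^{-\lambda(\tau)}$. We write $u_r$ for $u$. For $z\in\{0,1\}^T$, let $x_r(z)$ be obtained from $x$ by resetting the $X$-variables of the $q\ell$ arcs on selected edges so that their $X$-literals are false.
\end{defi}

Each $X$-variable occurs at most once on the board, and whether an edge is selected depends on at most one bit of $z$. Hence $x_r(\cdot)$ is a projection. Put
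\[
M:=(2n\rho^\ell)^{q-1}\Big(\frac{w^2}{2n}\Big)^{2T},\qquad W:=2^{k+q\ell}M .
\]

\begin{lem}\label{lem:total}
The expected total weight of the present seeds is at most $2K^4W$.
\end{lem}

\begin{proof}
Fix $x,u,\tau,i,h$, and write $\lambda=\lambda(\tau)$. The board has $q(\ell+1)+\lambda-2T$ literals and $q\ell+\lambda$ arcs. The frame has $h-\ell-1$ further literals and $h-\ell+1$ arcs. Given all these literals, there are at most $(2K)^2$ choices for $a_0$ and $a_{h+1}$. All clauses of a seed are distinct, so the expected weight is at most
\[
(2\rho)^{-\lambda}(2K)^2(2n)^{q-2T-2}(2\rho)^{q\ell+\lambda}\rho^{h-\ell+1}
\le4K^2(2n)^{q-2T-2}\,2^{q\ell}\rho^{(q-1)\ell}.
\]
There are at most $2^k2^Nw^{4T}K^2$ choices of $x,u,\tau,i,h$, and $2^N\le n$.
\end{proof}

\subsection{Rejected inputs}\label{sub:sound}

Call a seed $r$ \emph{sound} if $\phi[x_r(z),u_r]$ is satisfiable for every $z$ with $F(z)=0$.

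\begin{lem}\label{lem:sound}
The expected total weight of the present seeds that are not sound is $o(W)$.
\end{lem}

\begin{proof}
Call a seed \emph{open} if every straight or crossing edge carries an arc whose $X$-literal is true under $x$. The definition of a seed does not constrain $x$ on the $X$-variables of the board, and neither weight nor presence depends on these values. So the seeds that are not open account for a fraction at most $4T2^{-w}$ of the expected weight in Lemma~\ref{lem:total}. This is $o(W)$.

Fix an open seed $r$ and condition on its presence. We show that it is sound with probability $1-O(K^3/n)$. The lemma then follows from Lemma~\ref{lem:total} and $K^7=o(n)$.

First, let $F(z)=0$. We claim that the $(x_r(z),u)$-active clauses of the seed have satisfiable $Y$-parts. Make $a_1,\dots,a_i$ and all literals on route $1$ true. Make $a_{i+\ell},\dots,a_h$ and all literals on the other routes false. This is consistent, because the sink of wire $1$ is not on route $1$. Each spare has an inactive arc, since its $X$-variables are not reset. Make its interior literals true before that arc and false after it. Every active arc now has a true head or a false tail, which proves the claim.

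Next, let $\Lambda$ consist of the $u$-active labels whose $X$-literal either is false under $x$ or has its variable on the board. For every $z$, this set contains all $(x_r(z),u)$-active labels. By \eqref{eq:par}, its degree is
\[
\gamma\le\rho(1+g/k)\le1-\varepsilon/2 .
\]
Let $\psi$ be the set of clauses of $\phi$ that have a label in $\Lambda$ and do not belong to the seed. It is unaffected by the conditioning. Consider two events.
\begin{itemize}
\item[(i)] $\psi$ contains a bicycle.
\item[(ii)] For some $j\ge0$, $\psi$ contains arcs $b_0\to\dots\to b_{j+1}$ with distinct clauses, where $\var(b_0)$ occurs in the seed, and $\var(b_{j+1})$ occurs in the seed or among $\var(b_1),\dots,\var(b_j)$.
\end{itemize}
By \eqref{eq:bicycle}, event (i) has probability $O(\varepsilon^{-3}/n)$. The seed has $O(K)$ variables from $Y$, so event (ii) has probability at most $\sum_jO\big(K(K+j)\gamma^{j+1}/n\big)$. Both bounds are $O(K^3/n)$.

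Finally, suppose that $F(z)=0$ and $\phi[x_r(z),u]$ is unsatisfiable. Let $\chi$ be a minimal set of active clauses of $\phi$ with unsatisfiable $Y$-parts. By minimality, $\chi$ is connected through its $Y$-variables, and each of them occurs with both signs. By the claim, $\chi$ is not contained in the seed. If $\chi\subseteq\psi$, then (i) holds by Proposition~\ref{prop:bicycle}. Otherwise, connectedness gives an arc $b_0\to b_1$ in $\chi\cap\psi$ with $\var(b_0)$ in the seed. As long as the variable of the last literal $b_j$ is outside the seed and has not been visited before, extend the sequence by a clause of $\chi$ containing $\neg b_j$. That clause lies in $\psi$ and has not been used. When the process stops, (ii) holds.
\end{proof}

\subsection{Accepted inputs}\label{sub:complete}

A \emph{site} in a bicycle $a_0\to\dots\to a_{h+1}$ is a stretch $a_i\to\dots\to a_{i+\ell}$, with $1\le i\le h-\ell$, that satisfies two conditions. It avoids $\var(a_0)$ and $\var(a_{h+1})$, and the $X$-variable of each of its arcs occurs in no other arc of the bicycle.

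\begin{lem}\label{lem:site}
Fix $x$. With high probability, for every $u$, every present $(x,u)$-active bicycle has size at most $K$ and has a site.
\end{lem}

\begin{proof}
By \eqref{eq:bicycle}, the expected number of pairs consisting of a response $u$ and such a bicycle of size $h$ is at most $2n^{-\mu}h^2\rho^h$. The sum over $h>K$ is $o(1)$, since $\rho^K\le e^{-\ln^2n}$. The sum over $h<n^{\mu/4}$ is at most $2n^{-\mu/4}$.

Let $n^{\mu/4}\le h\le K$. The bicycle has at least $\lfloor h/(\ell+1)\rfloor-2$ disjoint stretches of length $\ell$ that satisfy the first condition. If none is a site, then each contains an arc that shares its $X$-variable with another arc. So at least $j=\lceil h/(4\ell)\rceil$ arcs repeat the $X$-variable of an earlier arc. The fraction of sequences of active labels with this property is at most
\[
\binom{h+1}{j}\Big(\frac hk\Big)^j\le\Big(\frac{4e\ell(K+1)}k\Big)^j\le2^{-j},
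\]
by \eqref{eq:par}. Since $j\ge n^{\Omega(1)}$, the expected number of such bicycles is $o(1)$.
\end{proof}

A seed $r$ is \emph{$(x,u,z)$-tight} if its assignments are $x$ and $u$, and $x_r(z)=x$. Call $x$ \emph{good} if, for every $u$ with $\phi[x,u]$ unsatisfiable and every $z$ with $F(z)=1$, the present $(x,u,z)$-tight seeds have total weight at least $M/16$. The next lemma is the heart of the proof. It covers all winning responses at once, so it does not matter which of them a strategy prefers.

\begin{lem}\label{lem:good}
With high probability at least half of the assignments $x$ are good.
\end{lem}

\begin{proof}
By symmetry and Markov's inequality, it suffices to show that a fixed $x$ is good with high probability. Fix $u$, an $(x,u)$-active bicycle of size at most $K$, a site in it, and $z$ with $F(z)=1$. We build tight seeds that use the site as route $1$ and the rest of the bicycle as the frame.

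\emph{Step 1: the other routes.} We apply Lemma~\ref{lem:tuples} with $R=q-1$ and $A=2n\rho^\ell$. Each $\mathcal Q_i$ consists of all $(x,u)$-active paths of length $\ell$, with weight $1$. The family $\mathcal T$ consists of the tuples in which the variables of all $R(\ell+1)$ literals, and the $X$-variables of all arcs, are distinct and do not occur in the bicycle. These conditions exclude a fraction $O(gK/n+gK/k)=o(1)$ of all sequences of literals and labels. So the first two hypotheses of the lemma hold.

Each $B\in\mathcal T$ is thin. As $\rho^\ell=1-o(1)$, Lemma~\ref{lem:overlap} applies with $G=O(\ell)$ and $\eta=O(g\ell^2/n)$. A fraction $O(g/n)$ of the pairs of end literals have a variable in $B$, and for these pairs the factor in that lemma is $O(\ell^2)$. Only $O(g)$ paths of length $\ell$ lie inside $B$, while $A=\Theta(n)$. Hence the third hypothesis holds with $\kappa=O(g^3/n)$. By \eqref{eq:par}, except with probability $e^{-\Omega(T^2)}$, at least
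\[
\tfrac14(2n\rho^\ell)^{q-1}
\]
tuples are present. Each is a choice of routes $2,\dots,q$.

\emph{Step 2: the spares.} Fix one such choice, and number the literals of each route from $0$ to $\ell$. A spare at switch $t$ leads from one route to another, and $z$ determines which. We apply Lemma~\ref{lem:tuples} with $R=2T$ and $A=w^2/(2n)$, using one family for each spare. For each time $s$ in the entry window and $s'$ in the exit window of the switch, this family contains all $u$-active paths of length $s'-s$ from literal $s$ of the first route to literal $s'$ of the second. Such a path has weight $(2\rho)^{-(s'-s)}$. The first hypothesis holds by \eqref{eq:path}.

The family $\mathcal T$ consists of the tuples whose interior $Y$-variables and whose $X$-variables are all distinct, and occur neither in the bicycle nor in the routes. For each choice of times, this again excludes a fraction $o(1)$ of all sequences. So the second hypothesis holds.

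Each $B\in\mathcal T$ is thin. Now $\gamma=2\rho\ge3/2$, so $G\le2$ and $\eta=O(g^2/n)=O(1/w)$. On any route, $B$ has at most one variable in each window. Thus at most a fraction $2/w$ of the pairs $(s,s')$ give an end in $B$, and for these pairs the factor in Lemma~\ref{lem:overlap} is $O(1)$. At most six paths of a family lie inside $B$, and each has weight at most $(3/2)^{-w}=o(A/w)$. Hence the third hypothesis holds with $\kappa=O(1/w)$. Since $w/T=T^2$, except with probability $e^{-\Omega(T^2)}$ the present tuples have total weight at least
\[
\tfrac14\big(w^2/(2n)\big)^{2T}.
\]

A tuple of spares gives a time to every entry and exit. Together with the routes and the frame, it determines an $(x,u,z)$-tight seed, whose weight is that of the tuple. Different choices give different seeds. Suppose that the bicycle is present, that Step 1 succeeds, and that Step 2 succeeds for every present choice of routes. Then the present tight seeds have total weight at least $M/16$.

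\emph{Step 3: all choices at once.} Each step uses only clauses whose $X$-variables are new. Its failure is therefore independent of the presence of the structure that it extends. By \eqref{eq:bicycle}, the expected number of choices of $u$, a present active bicycle of size at most $K$, and a site is at most $2K^4$. If a present tuple of routes is chosen as well, the expected number is at most $2K^4(2n)^{q-1}$. There are at most $2^T$ choices of $z$. So the expected number of failures is at most
\[
4K^4(2n)^{q-1}2^Te^{-\Omega(T^2)}=o(1).
\]
If $\phi[x,u]$ is unsatisfiable, then some $(x,u)$-active bicycle is present, by Proposition~\ref{prop:bicycle}. With Lemma~\ref{lem:site}, this shows that $x$ is good with high probability.
\end{proof}

\subsection{From seeds to strategies}\label{sub:main}

We can now state and prove the main result.

\begin{thm}[Embedding Theorem]\label{thm:main}
For the parameters of Definition~\ref{def:model}, the following hold with high probability.
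\begin{itemize}
\item[(a)] $\Phi(n,m^*)$ is false.
\item[(b)] For every $m\le m^*$, every winning strategy $S$ for $\Phi(n,m)$, and every Boolean function $f$ with a branching program of size at most $n^\delta$, there are projections $x_1(\cdot),\dots,x_n(\cdot)$ and responses $u_1,\dots,u_n$ such that, for all inputs $v$,
\[
f(v)=\bigvee_{j=1}^n\big[S(x_j(v))=u_j\big].
\]
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:couple} and Lemma~\ref{lem:false} with $\varepsilon=n^{-\alpha}/2$.

For (b), take $\varepsilon=n^{-\alpha}/8$. With high probability $\Psi(1-\varepsilon)$ contains all clauses of $\Phi(n,m^*)$, so each strategy in question is winning for $\Psi(1-\varepsilon)$. By Lemmas~\ref{lem:total}, \ref{lem:sound} and~\ref{lem:good} and Markov's inequality, the following also hold with high probability:
\begin{itemize}
\item the present seeds have total weight at most $K^5W$;
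\item those that are not sound have total weight at most $W/64$;
\item at least $2^{k-1}$ assignments are good.
\end{itemize}
Fix such a formula and any winning strategy $S$. Say that a seed $r$ \emph{accepts} $z$ if $S(x_r(z))=u_r$. If $r$ is sound and $F(z)=0$, then $u_r$ does not win against $x_r(z)$, so $r$ does not accept $z$.

Now let $F(z)=1$. For each good $x$, the present $(x,S(x),z)$-tight seeds have total weight at least $M/16$. Take one of them, and change its assignment arbitrarily on the $q\ell$ variables of $X$ that occur on selected edges. This gives $2^{q\ell}$ present seeds $r$ of the same weight. Each has $x_r(z)=x$, and so accepts $z$. No seed arises twice, since the original seed is recovered from $r$ by replacing its assignment with $x_r(z)$. The present seeds that accept $z$ therefore have total weight at least
\[
2^{k-1}\cdot2^{q\ell}\cdot M/16=W/32 .
\]
The sound ones among them have total weight at least $W/64$.

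Draw $n$ seeds independently from the sound present seeds, with probability proportional to weight. For a fixed $z$ with $F(z)=1$, the probability that none of them accepts $z$ is at most $\exp(-n/(64K^5))$. This is less than $2^{-T}$, since $n/K^5\ge n^{2/7}$ and $T=O(n^{4\delta})$. So there are seeds $r_1,\dots,r_n$ with
\[
F(z)=\bigvee_{j=1}^n\big[S(x_{r_j}(z))=u_{r_j}\big]\qquad\text{for all }z\in\{0,1\}^T.
\]
A composition of projections is a projection, so Lemma~\ref{lem:bp} completes the proof.
\end{proof}

\section{Proof-size lower bounds}\label{sec:lower}

\subsection{Strategy extraction}

We use the strategy extraction of \cite{BBH19}, which falsifies the first line that can be falsified. In general, finding the falsifying response is a search problem. Here there are at most $n$ responses, so they can all be tried in constant depth.

\begin{lem}\label{lem:extract}
Suppose that Theorem~\ref{thm:main}(b) holds, and let $\pi$ be a semantic refutation of $\Phi(n,m)$ for some $m\le m^*$. Then every function with a branching program of size at most $n^\delta$ is an OR of ANDs of possibly negated projections of lines of $\pi$, with total size $O(n^2|\pi|^2)$.
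\end{lem}

\begin{proof}
Let $L_1,\dots,L_t$ be the lines with no variable from $Y$, in order, so that $L_t=0$. Order the pairs $(i,u)$ lexicographically. Given $x$, let $(i,u)$ be the first pair with $L_i(x,u)=0$, and put $S(x)=u$.

To see that $S$ is winning, suppose that $(x,u,y)$ satisfies the matrix. We show by induction that it satisfies every line of $\pi$ up to and including $L_i$, which is a contradiction. The cases of clauses and logical consequences are clear. The premise of a reduction is some $L_{i'}$ with $i'<i$. It satisfies $L_{i'}(x,u')=1$ for every $u'$, so the conclusion is satisfied too.

By the definition of $S$,
\[
[S(x)=u]=\bigvee_{i=1}^t\Big(\neg L_i(x,u)\wedge\bigwedge_{(i',u')<(i,u)}L_{i'}(x,u')\Big).
\]
This expression has size $O(t\,2^N|\pi|)=O(n|\pi|^2)$. Substitute it into Theorem~\ref{thm:main}(b), and merge the two layers of disjunctions.
\end{proof}

\subsection{Bounded-depth Frege with modular gates}

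\begin{thm}\label{thm:acp}
Fix a prime $p$, a depth $d$, and parameters as in Definition~\ref{def:model}. With high probability $\Phi(n,m^*)$ is false and, for every $m\le m^*$, every semantic refutation of $\Phi(n,m)$ whose lines are depth-$d$ $\cls{AC}^0[p]$ circuits has size
\[
2^{\Omega(n^{\delta/(2d+4)})}.
\]
In particular, this bound holds for depth-$d$ $\ACFred$ refutations of $\Phi(n,m^*)$, and of the first false formula in the sequence $\Phi(n,1),\Phi(n,2),\dots$
\end{thm}

\begin{proof}
Choose a prime $p'\ne p$. For some $t=\Theta(n^\delta)$, the function $\mathrm{MOD}_{p'}$ on $t$ bits has a branching program of size at most $n^\delta$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:extract}, a refutation $\pi$ yields an $\cls{AC}^0[p]$ circuit for this function of depth $d+2$ and size $O(n^2|\pi|^2)$. Now apply Theorem~\ref{thm:rs}.
\end{proof}

Clauses, disjunctions of linear equations over $\mathbb F_2$, and polynomial equations over $\mathbb F_p$ written as sums of monomials all translate into constant-depth lines with polynomial overhead, for the appropriate prime. This gives the special cases listed in the introduction.

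\subsection{Stronger Frege systems}

Let $\mathcal C$ be one of $\cls{ACC}^0$, $\cls{TC}^0$ and $\cls{NC}^1$. By \emph{$\mathcal C$-lines} we mean, respectively, circuits of some fixed depth with modular gates of some fixed modulus, threshold circuits of some fixed depth, and arbitrary formulas. The last case includes $\Fred$.

\begin{thm}\label{thm:frege}
Fix parameters as in Definition~\ref{def:model}.
\begin{itemize}
\item[(a)] Suppose that there is a constant $c\ge1$ such that for all large $n$, with probability at least $1/c$, some $\Phi(n,m)$ with $m\le m^*$ has a semantic refutation with $\mathcal C$-lines of size at most $n^c$. Then $\cls{L}\subseteq\mathcal C$.
\item[(b)] If $\cls{NL}\subseteq\mathcal C$, then every false $\Phi(n,m)$ has a polynomial-size semantic refutation with $\mathcal C$-lines.
\end{itemize}
\end{thm}

\begin{proof}
(a) Take a language in $\cls{L}$, with branching programs of polynomial size $s(t)\ge t$ on inputs of length $t$. Put $n=\lceil s(t)^{1/\delta}\rceil$. For large $t$, some outcome both satisfies Theorem~\ref{thm:main}(b) and has a refutation of size at most $n^c$. Lemma~\ref{lem:extract} then gives a circuit of the required kind and of size $O(n^{2c+2})$. For $\cls{NC}^1$, recall that this class consists of the languages with polynomial-size formulas.

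(b) Let $\phi$ be the matrix. Unsatisfiability of 2-CNFs is in $\cls{NL}$, and $\mathcal C$ is closed under complement. So there is a polynomial-size $\mathcal C$-line $D(X,U)$ expressing that $\phi[X,U]$ is satisfiable. It is a logical consequence of the clauses. Reduce it by each of the $2^N\le n$ assignments to $U$. Since the QBF is false, the resulting lines have no common model, and $0$ follows in one step.
\end{proof}

The proof of (b) needs no assumption if the lines are arbitrary circuits. Hence these formulas admit no genuine superpolynomial lower bound in Extended Frege with universal reduction.

\section{Easy formulas away from the threshold}\label{sec:easy}

We finish by showing that the restriction to a narrow window is unavoidable. We use a theorem of Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBCKW01}: if $\xi\to0$ and $\xi n^{1/3}\to\infty$, then a uniformly random 2-CNF with $n$ variables and $(1+\xi)n$ clauses is satisfiable with probability $\exp(-\Theta(\xi^3n))$.

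\begin{prop}\label{prop:easy}
For the parameters of Definition~\ref{def:model}, the following hold with high probability.
\begin{itemize}
\item[(a)] For $m\le4n-n^{1-\mu/4}$, the formula $\Phi(n,m)$ is true.
\item[(b)] For $m\ge4n+n^{3/4}$, it has a constant winning strategy, and a semantic refutation consisting of $m+2$ clauses.
\end{itemize}
\end{prop}

\begin{proof}
(a) Take $\rho=1-n^{-\mu/4}/8$ and fix $x$. By \eqref{eq:bicycle}, the expected number of present bicycles that are $(x,u)$-active for some $u$ is $O(n^{-\mu}(1-\rho)^{-3})=o(1)$. So with high probability no response wins against $x$, and $\Psi(\rho)$ is true. Apply Proposition~\ref{prop:couple}.

(b) Take $\rho=1+n^{-1/4}/8$ and fix $u$. For each $x$, the formula $\phi[x,u]$ contains each 2-clause independently with probability $\rho/(2n)-O(n^{-2})$. By the Chernoff bound it has at least $n+n^{3/4}/16$ clauses, except with probability $\exp(-\Omega(n^{1/2}))$. It is therefore satisfiable with probability at most $\exp(-\Omega(n^{1/4}))=o(2^{-k})$. So with high probability $u$ wins against every $x$, and Proposition~\ref{prop:couple} transfers this to $\Phi(n,m)$. The clause over $U$ that is falsified exactly by $u$ is then a logical consequence of the matrix, and it reduces to the empty clause.
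\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

For the block sizes considered here, a uniformly random QBF at its phase transition forces the universal player to carry out arbitrary logspace computations. Worst-case circuit lower bounds for functions in $\cls{L}$, against classes closed under conjunction, disjunction and negation, thereby become genuine proof-size lower bounds for random formulas. This source of hardness is different from the one isolated in \cite{BBH19}. Our formulas need only a few responses, and the difficulty lies in choosing among them.

\subsubsection*{Open Problems}
The constraints on $\mu$, $\beta$ and $\alpha$ come from crude estimates, and we have not determined the exact range of hardness. The logarithmic universal block plays a more substantial role. It excludes short bicycles in Lemma~\ref{lem:site}, and it permits the enumeration in Lemma~\ref{lem:extract}. Are random QBFs with linear-size blocks and at least three innermost literals per clause genuinely hard for $\ACFred$, perhaps over a constant range of densities?

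Two questions concern the present model. Can the gap between $\cls{L}$ and $\cls{NL}$ in Theorem~\ref{thm:frege} be closed? And are the formulas unconditionally hard for Cutting Planes with universal reduction? By Lemma~\ref{lem:extract}, a superpolynomial lower bound against ORs of ANDs of linear threshold functions, for any function in $\cls{L}$, would suffice.

\begin{thebibliography}{99}\small

\bibitem{Ben73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.} 17(6), 1973.

\bibitem{BBH19} O.~Beyersdorff, J.~Blinkhorn and L.~Hinde. Size, cost, and capacity: a semantic technique for hard random QBFs. \emph{Log. Methods Comput. Sci.} 15(1):13, 2019.

\bibitem{BB21} O.~Beyersdorff and B.~B\"ohm. Understanding the relative strength of QBF CDCL solvers and QBF resolution. \emph{ITCS}, 2021. arXiv:2109.04862.

\bibitem{BBCP20} O.~Beyersdorff, I.~Bonacina, L.~Chew and J.~Pich. Frege systems for quantified Boolean logic. \emph{J. ACM} 67(2), 2020.

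\bibitem{BHP20} O.~Beyersdorff, L.~Hinde and J.~Pich. Reasons for hardness in QBF proof systems. \emph{ACM Trans. Comput. Theory} 12(2), 2020.

\bibitem{BBCKW01} B.~Bollob\'as, C.~Borgs, J.~T. Chayes, J.~H. Kim and D.~B. Wilson. The scaling window of the 2-SAT transition. \emph{Random Structures Algorithms} 18(3), 2001.

\bibitem{Che17} H.~Chen. Proof complexity modulo the polynomial hierarchy: understanding alternation as a source of hardness. \emph{ACM Trans. Comput. Theory} 9(3), 2017.

\bibitem{CI05} H.~Chen and Y.~Interian. A model for generating random quantified Boolean formulas. \emph{IJCAI}, 2005.

\bibitem{CR92} V.~Chv\'atal and B.~Reed. Mick gets some (the odds are on his side). \emph{FOCS}, 1992.

\bibitem{CS88} V.~Chv\'atal and E.~Szemer\'edi. Many hard examples for resolution. \emph{J. ACM} 35(4), 1988.

\bibitem{Con26} J.~Conneryd. Random $(\log n)$-CNF formulas are hard for depth-2 Frege with modular gates. arXiv:2610.40397, 2026.

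\bibitem{CM87} S.~A. Cook and P.~McKenzie. Problems complete for deterministic logarithmic space. \emph{J. Algorithms} 8(3), 1987.

\bibitem{CDER15} N.~Creignou, H.~Daud\'e, U.~Egly and R.~Rossignol. Exact location of the phase transition for random (1,2)-QSAT. \emph{RAIRO Theor. Inform. Appl.} 49(1), 2015.

\bibitem{FJ12} U.~Feige and S.~Jozeph. Universal factor graphs. \emph{ICALP}, 2012.

\bibitem{GMZ23} D.~Gamarnik, E.~Mossel and I.~Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204, 2023.

\bibitem{GW99} I.~P. Gent and T.~Walsh. Beyond NP: the QSAT phase transition. \emph{AAAI}, 1999.

\bibitem{Jan90} S.~Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms} 1(2), 1990.

\bibitem{MMS20} A.~Moitra, E.~Mossel and C.~Sandon. Parallels between phase transitions and circuit complexity? \emph{COLT}, 2020. arXiv:1904.05483.

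\bibitem{Raz87} A.~A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. \emph{Math. Notes} 41(4), 1987.

\bibitem{Smo87} R.~Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. \emph{STOC}, 1987.

\bibitem{Xia26} M.~Xiao. Exponential lower bounds for $AC^0[p]$-Frege on Tseitin formulas. arXiv:2612.22450, 2026.

\end{thebibliography}

\end{document}
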